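# Three Moments Suffice for the Convoluted Support Matrix Machine, and Fewer Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** The elastic-net convoluted support matrix machine estimates a $p\times q$ coefficient matrix of rank $r$ with squared error of order $(p+q)r/n$, provided the predictors are sub-exponential. We show that the same estimator, with the same order of tuning, keeps this rate when the predictors and the optimal margin have only three bounded moments. The data are not truncated, the entries may be dependent, and no logarithmic factor or additional sample size requirement appears. Three moments are also necessary: with fewer, the rate can fail for all penalty levels simultaneously. Below the threshold we obtain a slower rate and show by example that it is attained. The results include the unsmoothed hinge loss.

*Key words and phrases:* Convolution-type smoothing, heavy-tailed design, moment threshold, nuclear norm, support vector machines.

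## 1. Introduction

The support vector machine of Boser et al. (1992) treats its input as a vector. For matrix inputs, Luo et al. (2015) added a nuclear norm penalty, and Xu et al. (2024) studied the resulting support matrix machine (SMM). Chen and Chen (in press) smoothed the hinge loss by convolution. Their main theorem gives the squared error rate $(p+q)r/n$ under a local curvature condition and a sub-exponential design.

Imaging and electroencephalography data often contain large artifacts, so one would like to replace exponential tails by a few moments. The first difficulty is that the usual proof needs the penalty level to dominate the spectral norm of an average of the predictors. No fixed number of moments guarantees this at the required order. The second difficulty is that a predictor of large norm may also be badly misclassified, so its leverage and its loss are dependent.

This paper makes three contributions. First, we prove that the unmodified estimator attains the rate $(p+q)r/n$ under three moments. More generally, $k$ moments of the design and $l$ moments of the loss at the target suffice whenever
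$$2/k+1/l\le 1. \tag{1.1}$$
Second, we show that (1.1) is necessary in the range $l\ge k$, however the two penalties are tuned. Third, when (1.1) fails, we give an upper bound and a matching example. For bounded rank and $k=l\geq 2$, the sharp power of $(p+q)/n$ in the squared error is
$$\min\{1,\ 2(k-1)/(k+1)\}.$$

The closest general theory concerns penalized Lipschitz losses. Alquier et al. (2019) and Chinot et al. (2020) analyze the penalized empirical risk minimizer under sub-Gaussian or bounded designs. For heavy tails, Chinot et al. (2020) switch to a minmax median-of-means estimator, whose rate is governed by a Rademacher complexity. A Rademacher complexity also governs the hinge loss bounds of Lian (2021). Section 3 explains why such complexities can be polynomially too large under our assumptions. Wang et al. (2024) and Song et al. (in press) extend the smoothed classifier in another direction, to tensor inputs.

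Most work on heavy-tailed low-rank estimation changes the procedure. Examples are shrinkage of the data (Fan et al., 2021), robust gradient estimates with nearly optimal rates (Merad and Gaïffas, 2023), and median-of-means estimators analyzed by VC dimension (Depersin, 2020). Huang and Li (2026) study unmodified convex recovery from quadratic measurements, assuming that the sampling vectors have independent entries with more than four moments. To our knowledge, neither the sufficiency nor the necessity of (1.1) was previously known.

Our proof borrows several ideas. The variational treatment of bilinear forms comes from Catoni and Giulini (2017). Replacing a matrix by a Gaussian rank-one matrix is a rounding device, used in robust mean estimation by Depersin and Lecué (2022). The principle that one-sided bounds need few moments is central to Mendelson (2015) and Oliveira (2016). The cone argument follows Negahban et al. (2012), and the localization by convexity is as in Chinot et al. (2020). The new step is to bound the large order statistics of the design uniformly over the nuclear norm ball, and to balance them against the losses at the target.

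Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows the references.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Also, $\langle \mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^\top\mathbf B)$, $\|\cdot\|_{L_k}$ is the $L_k$ norm of a random variable, and $d=p+q+2$.

## 2. Convoluted Support Matrix Machine under Heavy Tails

### 2.1 The penalized estimator

Let $(Y_i,\mathbf X_i)$, $i\le n$, be independent copies of $(Y,\mathbf X)\in\{-1,1\}\times\mathbb R^{p\times q}$. Let $V$ have a symmetric density $K$ with $E|V|<\infty$. The smoothed hinge loss is
$$\mathcal L_h(u)=E(1-u-hV)_+,\qquad h\ge0,$$
and $h=0$ gives the hinge loss.

We identify $(a,\mathbf A)$ with the block diagonal matrix $\boldsymbol\Theta=\mathrm{diag}(a,\mathbf A)$ and put $\mathbf Z=Y\,\mathrm{diag}(1,\mathbf X)$. The margin is then $\langle\mathbf Z,\boldsymbol\Theta\rangle$, and $\|\boldsymbol\Theta\|_F^2=a^2+\|\mathbf A\|_F^2$. Let $R(\boldsymbol\Theta)=E\mathcal L_h(\langle\mathbf Z,\boldsymbol\Theta\rangle)$, and let $R_n$ be its empirical version. The estimator of Chen and Chen (in press) is
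$$\widehat{\boldsymbol\Theta}\in\arg\min_{a,\mathbf A}\ R_n(\boldsymbol\Theta)+\lambda_0\|\mathbf A\|_F^2+\lambda\|\mathbf A\|_*. \tag{2.1}$$
Its target is a minimizer $\boldsymbol\Theta^*=\mathrm{diag}(a^*,\mathbf A^*)$ of $R$, where $\mathbf A^*$ has rank $r\ge1$. Write $U^*=\langle\mathbf Z,\boldsymbol\Theta^*\rangle$.

### 2.2 Where the third moment comes from

The following calculation is only motivation. A single observation can overcome the penalty only if $\|\mathbf X_i\|>n\lambda$. Since the loss is nonnegative, fitting that observation lowers $R_n$ by at most $\mathcal L_h(U_i^*)/n$. The total gain from such observations therefore has expectation at most
$$E\{\mathcal L_h(U^*)\|\mathbf X\|_F^2\}/(n\lambda)^2 .$$
For $\lambda\asymp(d/n)^{1/2}$, Hölder's inequality makes this $O(d/n)$ under (1.1). The proof must also control groups of moderately large observations that act together.

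## 3. Statistical Theory

For $\boldsymbol\Delta\in\mathbb R^{p\times q}$, let $\boldsymbol\Delta_{r^c}$ be its projection onto the matrices whose row and column spaces are orthogonal to those of $\mathbf A^*$. Let $\boldsymbol\Delta_r=\boldsymbol\Delta-\boldsymbol\Delta_{r^c}$, and define the cone
$$\mathcal A=\{\mathbf H=\mathrm{diag}(\delta,\boldsymbol\Delta):\ \|\boldsymbol\Delta_{r^c}\|_*\le3\|\boldsymbol\Delta_r\|_*+|\delta|\}.$$

Chen and Chen (in press) use two assumptions. Their (A1) requires $E\mathbf X=\mathbf 0$ and $\mathrm{pr}(|\langle\mathbf X,\boldsymbol\Delta\rangle|>t)\le2e^{-t/m_0}$ whenever $\|\boldsymbol\Delta\|_F\le1$. Their (A2) requires the smallest eigenvalue of the Hessian of $R$ at $\boldsymbol\Theta^*+\mathbf H$ to be at least $\kappa$, for $\mathbf H\in\mathcal A$ with $\|\mathbf H\|_F^2=O(rd/n)$. We use the following instead.

**(B1)** For some $k\ge2$ and $M\ge1$, $\|\mathbf u^\top\mathbf X\mathbf v\|_{L_k}\le M$ for all unit vectors $\mathbf u,\mathbf v$.

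**(B2)** For some $l\in(1,\infty]$ and $B>0$, $\|\mathcal L_h(U^*)\|_{L_l}\le B$.

**(B3)** For some $\kappa,\rho>0$, $R(\boldsymbol\Theta^*+\mathbf H)-R(\boldsymbol\Theta^*)\ge\kappa\|\mathbf H\|_F^2/2$ for all $\mathbf H\in\mathcal A$ with $\|\mathbf H\|_F\le\rho$.

Assumption (B1) involves only rank-one directions and needs no centering. By Taylor's formula, (A2) implies (B3) with $\rho$ any fixed multiple of $(rd/n)^{1/2}$. Put
$$\nu=k(1-1/l),$$
so that (1.1) is equivalent to $\nu\ge2$.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Suppose that (B1)–(B3) hold, $n\ge d$, and*
$$\lambda\ge C_0k^2M(d/n)^{1/2},\qquad 0\le8\lambda_0\|\mathbf A^*\|\le\lambda,\qquad 5r^{1/2}\lambda\le\kappa\rho .$$
*For $\eta\in(0,1)$, let*
$$\omega=\frac B\eta\Big(\frac{C_0k^2Md}{n\lambda}\Big)^{\nu}.$$
*With probability at least $1-3\eta-2e^{-d}$, every solution of (2.1) satisfies*
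$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F\le\frac{5r^{1/2}\lambda}\kappa+\frac{8\omega}\lambda,\qquad
\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_*\le\frac{27r\lambda}\kappa+\frac{8\omega}\lambda,$$
$$R(\widehat{\boldsymbol\Theta})-R(\boldsymbol\Theta^*)\le\frac{36r\lambda^2}\kappa+12\omega .$$
*If (A1) replaces (B1) and (B2), these bounds hold with probability at least $1-2e^{-d}$, with $\omega=0$, $k=2$, and $M$ depending only on $m_0$.*

The last sentence recovers the theorem of Chen and Chen (in press). In the next two corollaries, $k,l,M,B,\kappa$ are fixed, $d\to\infty$, $rd/n\to0$, and $0\le 8\lambda_0\|\mathbf A^*\|\le\lambda$. The bandwidth may vary with $n$.

**Corollary 1.** *Suppose that (B1), (B2) and (A2) hold with $2/k+1/l\le1$, for example with $k=l=3$. If $\lambda=c_0(d/n)^{1/2}$ for a constant $c_0\ge C_0k^2M$, then*
$$|\widehat a-a^*|^2+\|\widehat{\mathbf A}-\mathbf A^*\|_F^2=O_p\{(p+q)r/n\}.$$

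**Corollary 2.** *Suppose that (B1) and (B2) hold, and that (B3) holds for a fixed $\rho$ without the restriction $\mathbf H\in\mathcal A$. If*
$$\lambda=C_0k^2M\max\big[(d/n)^{1/2},\ \{(d/n)^\nu/r\}^{1/(\nu+2)}\big],$$
*then*
$$|\widehat a-a^*|^2+\|\widehat{\mathbf A}-\mathbf A^*\|_F^2=O_p\Big\{\frac{rd}n+\Big(\frac{rd^2}{n^2}\Big)^{\nu/(\nu+2)}\Big\}. \tag{3.1}$$

The next theorem shows that no tuning removes the second term of (3.1).

**Theorem 2.** *Fix $K$ and $2\le k\le l<\infty$ with $2/k+1/l>1$. Let $h=h_n\in[0,1]$, and let the integers $r=r_n\ge1$ satisfy $r=o\{(n/r)^{(2-\nu)/k}\}$. There are dimensions $p=q\to\infty$ with $rd/n\to0$, and distributions with $E\mathbf X=\mathbf 0$ and $\mathrm{rank}(\mathbf A^*)=r$, such that the following hold for large $n$. All constants depend only on $k,l,K$.*

*(i) $\|\langle\mathbf X,\boldsymbol\Delta\rangle\|_{L_k}\le M\|\boldsymbol\Delta\|_F$ for every $\boldsymbol\Delta$. The assumptions of Corollary 2 hold, and so does (A2) when $h>0$.*

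*(ii) With probability at least $1/3$, simultaneously for all $\lambda_0,\lambda\ge0$, every solution of (2.1) satisfies*
$$|\widehat a-a^*|^2+\|\widehat{\mathbf A}-\mathbf A^*\|_F^2\ge c\,(rd^2/n^2)^{\nu/(\nu+2)} .$$

*(iii) The ratio of this lower bound to $rd/n$ tends to infinity.*

We make three remarks. First, (B2) is often automatic. Suppose that $\|\langle\mathbf X,\boldsymbol\Delta\rangle\|_{L_3}\le M\|\boldsymbol\Delta\|_F$ for all $\boldsymbol\Delta$. Since $\mathcal L_h(u)\le1+hE|V|+|u|$, (B2) holds with $l=3$ whenever $h$ and $\|\boldsymbol\Theta^*\|_F$ are bounded. Moreover, (A2) in the direction $\boldsymbol\Theta^*$ gives
$$\kappa\|\boldsymbol\Theta^*\|_F^2\le E\big[h^{-1}K\{(1-U^*)/h\}\,U^{*2}\big].$$
The right side is bounded if $h>0$ is fixed and $(1+u^2)K(u)$ is bounded, as it is for all five kernels listed by Chen and Chen (in press). In that setting their theorem remains true with "sub-exponential" replaced by "bounded third moments". By Theorem 2, it becomes false with moments of any order below three.

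Second, Corollary 1 cannot be obtained by bounding the Rademacher complexity of the design. Let $p=q$, and suppose that with probability $1/n$ the predictor equals $n^{1/k}\boldsymbol\xi\boldsymbol\zeta^\top$ for independent random sign vectors $\boldsymbol\xi,\boldsymbol\zeta$. This component is compatible with (B1). Yet for independent signs $\varepsilon_i$,
$$E\Big\|n^{-1}\sum_i\varepsilon_i\mathbf X_i\Big\|\ge n^{-1}E\max_i\|\mathbf X_i\|\ge p\,n^{1/k-1}/2 .$$
For every fixed $k$, this exceeds $(d/n)^{1/2}$ by a power of $p$ when $n\asymp p^{1+c}$ and $c>0$ is small.

Third, the proof of Theorem 1 uses only that the loss is convex, nonnegative and 1-Lipschitz. It therefore also covers the logistic loss.

## 4. Conclusion

The convoluted SMM attains its light-tailed rate under three moments, and this number cannot be lowered. The proof limits the influence of an extreme observation by its loss at the target as well as by its norm.

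Theorem 2 concerns the estimator (2.1) and does not rule out better rates for other procedures. It shows that (3.1) is attained along particular sequences of square dimensions. Below the threshold, the exact rate for every configuration of $(n,p,q,r)$ remains open. We have not tried to optimize the universal constants.

## References

Alquier, P., V. Cottet, and G. Lecué (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist. 47*, 2117–2144.

Boser, B. E., I. M. Guyon, and V. N. Vapnik (1992). A training algorithm for optimal margin classifiers. *Proc. COLT*, 144–152.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat. 9*, 323–375.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. 334*, 495–500.

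Catoni, O. and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, B. and C. Chen (in press). Convoluted support matrix machine in high dimensions. *Statist. Sinica*. doi:10.5705/ss.202024.0194.

Chinot, G., G. Lecué, and M. Lerasle (2020). Robust high dimensional learning for Lipschitz and convex losses. *J. Mach. Learn. Res. 21*.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Depersin, J. and G. Lecué (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist. 50*, 511–536.

Fan, J., W. Wang, and Z. Zhu (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist. 49*, 1239–1266.

Huang, G. and S. Li (2026). Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671.

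Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lian, H. (2021). Learning rate for convex support tensor machines. *IEEE Trans. Neural Netw. Learn. Syst. 32*, 3755–3760.

Luo, L., Y. Xie, Z. Zhang, and W.-J. Li (2015). Support matrix machines. *Proc. ICML*, 938–947.

Mendelson, S. (2015). Learning without concentration. *J. ACM 62*, Article 21.

Merad, I. and S. Gaïffas (2023). Robust methods for high-dimensional linear learning. *J. Mach. Learn. Res. 24*.

Negahban, S., P. Ravikumar, M. J. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci. 27*, 538–557.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields 166*, 1175–1194.

Song, Z., L. Wang, R. Zhang, and W. Zhao (in press). Communication-efficient estimation of regularized smoothed support tensor machine. *Statist. Sinica*. doi:10.5705/ss.202025.0109.

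Wang, B., L. Zhou, J. Yang, and Q. Mai (2024). Density-convoluted tensor support vector machines. *Stat. Interface 17*, 231–247.

Xu, W., J. Liu, and H. Lian (2024). Distributed estimation of support vector machines for matrix data. *IEEE Trans. Neural Netw. Learn. Syst. 35*, 6643–6653.

---

# Supplementary Material

Throughout, $\tau=20M(n/d)^{1/2}$ and $\psi_b(t)=\max\{-b,\min(t,b)\}$. By (B1), the Cauchy–Schwarz inequality and the singular value decomposition,
$$\|\boldsymbol\xi^\top\mathbf Z\boldsymbol\zeta\|_{L_k}\le M|\boldsymbol\xi||\boldsymbol\zeta|,\qquad \|\langle\mathbf Z,\mathbf H\rangle\|_{L_k}\le M\|\mathbf H\|_* \tag{S.1}$$
for all deterministic $\boldsymbol\xi,\boldsymbol\zeta,\mathbf H$.

## A. Proof of Theorem 1

We use two lemmas, which are proved in Section B. The constants $C_1,C_2$ are universal.

**Lemma A.1.** *Under (B1), with probability at least $1-2\eta-e^{-d}$, the following hold for all $\mathbf H$ with $\|\mathbf H\|_*\le1$. Fewer than $1000d$ of the numbers $|\langle\mathbf Z_i,\mathbf H\rangle|$ exceed $\tau$. For $j\le\min(n,1000d)$, the $j$th largest of them is at most*
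$$C_1kM\,\frac dj\Big(\frac n{j\eta}\Big)^{1/k}.$$

**Lemma A.2.** *Assume (B1), fix $N>0$, and let*
$$f_{\mathbf H}(\mathbf Z)=\mathcal L_h\{U^*+\psi_{N\tau}(\langle\mathbf Z,\mathbf H\rangle)\}-\mathcal L_h(U^*).$$
*With probability at least $1-e^{-2d}$,*
$$\sup_{\|\mathbf H\|_*\le N}\Big\{Ef_{\mathbf H}(\mathbf Z)-\frac1n\sum_if_{\mathbf H}(\mathbf Z_i)\Big\}\le C_2MN(d/n)^{1/2}.$$

**Step 1: the event.** Set
$$N_0=r^{1/2}\lambda/\kappa+8\omega/\lambda,\qquad N_1=27r\lambda/\kappa+8\omega/\lambda .$$
Let $\mathcal N$ consist of the radii $2^{-j}N_1$ for integers $0\le j\le\log_2(27r^{1/2})$. There are at most $e^d$ of them. We work on the event where Lemma A.1 holds, Lemma A.2 holds for every $N\in\mathcal N$, and
$$\Big\{\sum_i\mathcal L_h(U_i^*)^l\Big\}^{1/l}\le B(n/\eta)^{1/l}. \tag{A.1}$$
For $l=\infty$ the left side is a maximum. By Markov's inequality and a union bound, the event has probability at least $1-3\eta-2e^{-d}$.

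**Step 2: a one-sided comparison.** Write $\mathcal E(\mathbf H)=R(\boldsymbol\Theta^*+\mathbf H)-R(\boldsymbol\Theta^*)$, and define $\mathcal E_n$ in the same way from $R_n$. We claim that
$$\mathcal E(\mathbf H)\le\mathcal E_n(\mathbf H)+\lambda N/16+\omega\qquad\text{for } N\in\mathcal N,\ \|\mathbf H\|_*\le N. \tag{A.2}$$

Put $t_i=\langle\mathbf Z_i,\mathbf H\rangle$ and
$$D_i=\mathcal L_h\{U_i^*+\psi_{N\tau}(t_i)\}-\mathcal L_h(U_i^*+t_i).$$
The Lipschitz property and (S.1) give
$$\mathcal E(\mathbf H)-Ef_{\mathbf H}(\mathbf Z)\le E(|t_1|-N\tau)_+\le Et_1^2/(N\tau)\le MN(d/n)^{1/2}.$$
Hence, by Lemma A.2,
$$\mathcal E(\mathbf H)\le\mathcal E_n(\mathbf H)+(C_2+1)MN(d/n)^{1/2}+\frac1n\sum_iD_i. \tag{A.3}$$

We have $D_i=0$ unless $|t_i|>N\tau$, which happens for fewer than $1000d$ indices. Because the loss is Lipschitz and nonnegative,
$$D_i\le(|t_i|-N\tau)_+\qquad\text{and}\qquad D_i\le\mathcal L_h(U_i^*)+N\tau. \tag{A.4}$$
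Fix a real $s>0$, and order these indices by decreasing $|t_i|$. For ranks $j\le s$, use the second bound in (A.4), Hölder's inequality and (A.1). For ranks $j>s$, use the first bound and Lemma A.1. Since $\sum_{j>s}j^{-1-1/k}\le(k+1)s^{-1/k}$, we obtain
$$\frac1n\sum_iD_i\le\frac{1000dN\tau}n+B\eta^{-1/l}\Big(\frac sn\Big)^{1-1/l}+C_1k(k+1)MN\frac dn\Big(\frac n{s\eta}\Big)^{1/k}.$$

Choose $s=(n/\eta)\{C_0k^2Md/(n\lambda)\}^k$. The first term equals $20000MN(d/n)^{1/2}$, the second equals $\omega$, and the third is at most $2C_1\lambda N/C_0$. Since $M(d/n)^{1/2}\le\lambda/C_0$, (A.2) follows with $C_0=16(2C_1+C_2+20001)$.

**Step 3: localization.** Let $\widehat{\mathbf H}=\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*$, and let $\mathbf H=\mathrm{diag}(\delta,\boldsymbol\Delta)$ lie on the segment from $\mathbf 0$ to $\widehat{\mathbf H}$. By convexity, the objective in (2.1) is no larger at $\boldsymbol\Theta^*+\mathbf H$ than at $\boldsymbol\Theta^*$. Also, $2\lambda_0|\langle\mathbf A^*,\boldsymbol\Delta\rangle|\le\lambda\|\boldsymbol\Delta\|_*/4$. Therefore
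$$\mathcal E_n(\mathbf H)\le\lambda(\|\mathbf A^*\|_*-\|\mathbf A^*+\boldsymbol\Delta\|_*)+\lambda\|\boldsymbol\Delta\|_*/4. \tag{A.5}$$

Suppose that $N_0\le\|\mathbf H\|_*\le N_1$. As $N_1/N_0\le27r^{1/2}$, some $N\in\mathcal N$ satisfies $N/2<\|\mathbf H\|_*\le N$. Then (A.2) gives $\mathcal E(\mathbf H)\le\mathcal E_n(\mathbf H)+\lambda\|\mathbf H\|_*/4$. Combine this with (A.5) and
$$\|\mathbf A^*+\boldsymbol\Delta\|_*\ge\|\mathbf A^*\|_*+\|\boldsymbol\Delta_{r^c}\|_*-\|\boldsymbol\Delta_r\|_*$$
to get
$$0\le\mathcal E(\mathbf H)\le\lambda\big(|\delta|/4+3\|\boldsymbol\Delta_r\|_*/2-\|\boldsymbol\Delta_{r^c}\|_*/2\big).$$
Thus $\|\boldsymbol\Delta_{r^c}\|_*\le3\|\boldsymbol\Delta_r\|_*+|\delta|/2$, and $\mathbf H\in\mathcal A$. Using $\|\boldsymbol\Delta_r\|_*\le(2r)^{1/2}\|\boldsymbol\Delta\|_F$, we find
$$\|\mathbf H\|_*\le6r^{1/2}\|\mathbf H\|_F,\qquad\mathcal E(\mathbf H)\le2.2\,\lambda r^{1/2}\|\mathbf H\|_F .$$
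By (B3) and convexity, $\mathcal E(\mathbf H)\ge(\kappa/2)\|\mathbf H\|_F\min(\|\mathbf H\|_F,\rho)$. Since $\rho\ge5r^{1/2}\lambda/\kappa$, it follows that
$$\|\mathbf H\|_F\le4.4\,r^{1/2}\lambda/\kappa,\qquad\|\mathbf H\|_*\le26.4\,r\lambda/\kappa<N_1. \tag{A.6}$$

In particular, no point of the segment has nuclear norm $N_1$, so $\|\widehat{\mathbf H}\|_*<N_1$. If $\|\widehat{\mathbf H}\|_*\ge N_0$, then (A.6) applies to $\widehat{\mathbf H}$. Otherwise $\|\widehat{\mathbf H}\|_F<N_0$. This proves both norm bounds. Finally, (A.2) with $N=N_1$ and (A.5) give
$$\mathcal E(\widehat{\mathbf H})\le21\lambda N_1/16+\omega\le36r\lambda^2/\kappa+12\omega .$$

**Step 4: the sub-exponential case.** Under (A1), choose $M=M(m_0)$ so that (B1) holds with $k=2$ and $E\exp(|\boldsymbol\xi^\top\mathbf Z\boldsymbol\zeta|/M)\le2$ for unit vectors. Take $1/4$-nets of the two unit spheres, with at most $9^d$ pairs $(\boldsymbol\xi,\boldsymbol\zeta)$. Every matrix $\mathbf G$ satisfies $\|\mathbf G\|\le2\max\boldsymbol\xi^\top\mathbf G\boldsymbol\zeta$ over these pairs. By duality, the unit nuclear norm ball lies in the convex hull of the matrices $2\boldsymbol\xi\boldsymbol\zeta^\top$. For each pair,
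$$E\exp\{(2|\boldsymbol\xi^\top\mathbf Z\boldsymbol\zeta|-\tau)_+/(2M)\}\le1+2e^{-10(n/d)^{1/2}}\le1+d/n .$$
Markov's inequality, a union bound and convexity show that, with probability at least $1-e^{-d}$,
$$\sup_{\|\mathbf H\|_*\le1}\sum_i(|\langle\mathbf Z_i,\mathbf H\rangle|-\tau)_+\le10Md .$$
Use this event in place of Lemma A.1 and (A.1). By (A.4), the last term of (A.3) is at most $10MNd/n$. Hence (A.2) holds with $\omega=0$, and Step 3 is unchanged. ∎

**Proof of the corollaries.** In Corollary 1, $\nu\ge2$ gives $\omega\le Bd/(n\eta)$, and the Frobenius bound applies.

In Corollary 2, $r\lambda^2$ and $\eta\omega$ are both bounded by a constant times the rate in (3.1), which tends to zero. Theorem 1 therefore bounds $\mathcal E(\widehat{\mathbf H})$ at that rate. The claim follows from $\mathcal E(\mathbf H)\ge(\kappa/2)\|\mathbf H\|_F\min(\|\mathbf H\|_F,\rho)$, which now holds in all directions. ∎

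## B. Technical Lemmas

We use the following variational inequality (Catoni and Giulini, 2017, Proposition 2.1 and its proof). Let $O_i$ be i.i.d., let $\phi$ be bounded and measurable, and let $\pi$ be a fixed probability measure. Define
$$\Lambda=\sup_\mu\Big[\int\Big\{\sum_i\phi(\mathbf w,O_i)-n\log Ee^{\phi(\mathbf w,O_1)}\Big\}\,\mu(\mathrm d\mathbf w)-\mathrm{KL}(\mu,\pi)\Big],$$
where $\mu$ ranges over probability measures. Then $Ee^\Lambda\le1$, so
$$E\Lambda\le0,\qquad\mathrm{pr}(\Lambda>t)\le e^{-t}. \tag{B.1}$$

Let $\mathbf H=\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top$ be a singular value decomposition with $\sum_j\sigma_j\le1$, and let $1\le\beta\le d$. Put $\mathbf w_j=(\mathbf u_j^\top,\mathbf v_j^\top)^\top$ and $\mathbf S=\sum_j\sigma_j\mathbf w_j\mathbf w_j^\top$. We take
$$\pi=N(\mathbf 0,\beta^{-1}\mathbf I_d),\qquad\mu_{\mathbf H}=N(\mathbf 0,\beta^{-1}\mathbf I_d+\mathbf S).$$
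Split $\mathbf w$ as $(\boldsymbol\xi,\boldsymbol\zeta)\in\mathbb R^{p+1}\times\mathbb R^{q+1}$, and let $Q(\mathbf z)=\boldsymbol\xi^\top\mathbf z\boldsymbol\zeta$. The symbol $E_{\mathbf H}$ denotes integration over $\mathbf w\sim\mu_{\mathbf H}$ only.

**Lemma B.1.** *We have $\mathrm{KL}(\mu_{\mathbf H},\pi)\le\beta$, and $E_{\mathbf H}(|\boldsymbol\xi||\boldsymbol\zeta|)^{k'}\le(3k'd/\beta)^{k'}$ for $k'\ge2$. For every fixed $\mathbf z$,*
$$E_{\mathbf H}Q(\mathbf z)=\langle\mathbf z,\mathbf H\rangle,\qquad\mu_{\mathbf H}\{Q(\mathbf z)^2\ge E_{\mathbf H}Q(\mathbf z)^2/2\}\ge1/324 .$$

*Proof.* The divergence equals $\{\beta\,\mathrm{tr}\,\mathbf S-\log\det(\mathbf I+\beta\mathbf S)\}/2$, and $\mathrm{tr}\,\mathbf S\le2$.

Next, $|\boldsymbol\xi||\boldsymbol\zeta|\le|\mathbf w|^2/2$. The variable $|\mathbf w|^2$ is a weighted sum of squared standard normals, with total weight at most $d/\beta+2\le3d/\beta$. Each square has $L_{k'}$ norm at most $2k'$, which gives the moment bound.

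The off-diagonal block of $\mathbf S$ is $\mathbf H$, which gives the mean. Finally, $Q(\mathbf z)$ is a Gaussian polynomial of degree two, so $E_{\mathbf H}Q^4\le81(E_{\mathbf H}Q^2)^2$ by hypercontractivity (Janson, 1997, Chapter 5). The Paley–Zygmund inequality completes the proof. ∎

**Proof of Lemma A.1.** Fix $k'\in\{2,k\}$, $\beta\in[1,d]$ and $\gamma\ge1$. Let
$$x=6k'M(d/\beta)(ne^\gamma/\beta)^{1/k'},\qquad\phi=\gamma I\{|Q(\mathbf Z)|\ge x/2\}.$$
By (S.1) and Markov's inequality, $\log Ee^\phi\le e^\gamma(2M|\boldsymbol\xi||\boldsymbol\zeta|/x)^{k'}$. Lemma B.1 then gives $nE_{\mathbf H}\log Ee^\phi\le\beta$.

If $|\langle\mathbf Z_i,\mathbf H\rangle|\ge x$, then $E_{\mathbf H}Q(\mathbf Z_i)^2\ge x^2$, and so $E_{\mathbf H}\phi(\mathbf w,\mathbf Z_i)\ge\gamma/324$. Apply (B.1) with $t=\gamma\beta$. With probability at least $1-e^{-\gamma\beta}$, for all $\|\mathbf H\|_*\le1$,
$$\#\{i:|\langle\mathbf Z_i,\mathbf H\rangle|\ge x\}\le324(2\beta+\gamma\beta)/\gamma<1000\beta. \tag{B.2}$$

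The choice $(k',\beta,\gamma)=(2,d,1)$ has $x\le\tau$ and proves the first assertion.

For the second, take $k'=k$, $\gamma=1+\log(1/\eta)$ and $\beta=1,\dots,d$. The total failure probability is at most $\eta\sum_{\beta\ge1}e^{-\beta}\le\eta$. For $j\ge1000$, the stated bound follows from (B.2) with $\beta=\lfloor j/1000\rfloor\ge j/2000$.

For $j<1000$, use $|\langle\mathbf Z_i,\mathbf H\rangle|\le\|\mathbf Z_i\|_F$. Minkowski's inequality in $L_{k/2}$ gives $E\|\mathbf Z\|_F^k\le(Md)^k$. Hence $\max_i\|\mathbf Z_i\|_F\le Md(n/\eta)^{1/k}$ with probability at least $1-\eta$. Enlarging $C_1$ covers these indices. ∎

**Proof of Lemma A.2.** Let $\Xi$ be the supremum in the lemma, and write $\psi=\psi_1$. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give
$$E\Xi\le\frac{2N\tau}nE\sup_{\|\mathbf H\|_*\le1}\sum_i\varepsilon_i\psi(\langle\mathbf Z_i,\mathbf H\rangle/\tau), \tag{B.3}$$
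where the $\varepsilon_i$ are independent signs.

Take $\beta=d$ and write $\bar Q=Q(\mathbf z)/\tau$. For every $\mathbf z$,
$$|\psi(E_{\mathbf H}\bar Q)-E_{\mathbf H}\psi(\bar Q)|\le2\min(1,E_{\mathbf H}\bar Q^2)\le1296\,E_{\mathbf H}\psi(\bar Q)^2. \tag{B.4}$$
The first inequality is trivial when $E_{\mathbf H}\bar Q^2>1$. Otherwise $\psi(E_{\mathbf H}\bar Q)=E_{\mathbf H}\bar Q$, and we use $|t-\psi(t)|\le t^2$. The second inequality follows from the last assertion of Lemma B.1.

Define $\phi=\{\varepsilon\psi(\bar Q)+1296\,\psi(\bar Q)^2\}/1297$, a function of $\mathbf w$ and $O=(\varepsilon,\mathbf Z)$. By (B.4), the sum in (B.3) is at most $1297\sum_iE_{\mathbf H}\phi(\mathbf w,O_i)$. Since $|\phi|\le|\psi(\bar Q)|\le1$,
$$\log Ee^\phi\le E\phi+E\phi^2\le2E\psi(\bar Q)^2\le2M^2|\boldsymbol\xi|^2|\boldsymbol\zeta|^2/\tau^2 .$$
Thus $nE_{\mathbf H}\log Ee^\phi\le72nM^2/\tau^2\le d$. By (B.1), $E\sup_{\mathbf H}\sum_iE_{\mathbf H}\phi(\mathbf w,O_i)\le2d$. Hence $E\Xi\le5188N\tau d/n$.

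Bousquet's (2002) inequality applies to centered functions bounded by $b$ with variance at most $\sigma^2$. It gives, with probability at least $1-e^{-t}$,
$$\Xi\le2E\Xi+\sigma(2t/n)^{1/2}+4bt/(3n).$$
Take $b=2N\tau$, $\sigma=MN$ and $t=2d$, and recall that $\tau d/n=20M(d/n)^{1/2}$. ∎

## C. Proof of Theorem 2

In this section, $c,C,C_3$ are positive constants depending only on $k,l,K$, and $n$ is large.

**Step 1: construction.** Put
$$b=n/r,\quad L=b^{1/l},\quad T=(nL)^{1/2},\quad m=\lceil Tb^{-1/k}\rceil,\quad\epsilon_n=(L/b)^{1/2},\quad p=q=r+m .$$
Since $k-1\le\nu<2$, we have $k<3$ and $(2-\nu)/k\le1/2$. In particular, $n\le b^{3/2}$. Also,
$$m^2\ge rb^{1+1/l-2/k}\ge rb^{(2-\nu)/k},$$
so $r/m\to0$ and $d\asymp m$. Direct substitution gives $rd^2/n^2\asymp b^{-(\nu+2)/k}$. Therefore
$$\epsilon_n^2=b^{-\nu/k}\asymp(rd^2/n^2)^{\nu/(\nu+2)},\qquad rd/n=o(\epsilon_n^2),$$
which proves (iii). Moreover, $n\epsilon_n^2=rL\to\infty$, $d^2/n\asymp b^{1/l-2/k}$, and $1+1/l<4/k$. Hence
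$$n^{-1/2}+d^2(\log n)^2/n=o(\epsilon_n). \tag{C.1}$$

Let $\mathbf P$ be the projection onto the first $r$ coordinates, and let $\mathbf J_1=\mathbf P/r^{1/2}$. Let $Y$ be a uniform sign independent of $\mathbf W$, and set $\mathbf X=Y\mathbf W$, where
$$\mathbf W=\begin{cases}\mathbf J_1+\mathbf G&\text{with probability }1-1/b\quad\text{(regular)},\\-L\mathbf J_1+T\mathbf F&\text{with probability }1/b\quad\text{(exceptional)}.\end{cases}$$
Here $\mathbf G$ has independent standard normal entries and $\mathbf F=\boldsymbol\xi\boldsymbol\zeta^\top/m$. The vectors $\boldsymbol\xi,\boldsymbol\zeta$ vanish in their first $r$ coordinates, and their other coordinates are independent uniform signs. Thus $E\mathbf X=\mathbf 0$ and $\mathbf Z=\mathrm{diag}(Y,\mathbf W)$.

**Step 2: verification of (i).** Khintchine's inequality, applied twice, gives $\|\langle\mathbf F,\boldsymbol\Delta\rangle\|_{L_4}\le3\|\boldsymbol\Delta\|_F/m$. Both $L$ and $T/m$ are at most $b^{1/k}$, so the moment bound on $\mathbf X$ follows.

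Let $\alpha=\langle\mathbf A,\mathbf J_1\rangle$ and $S=1+\langle\mathbf G,\mathbf J_1\rangle\sim N(1,1)$. Apply Jensen's inequality conditionally on the type of observation and on $\langle\mathbf W,\mathbf J_1\rangle$. This gives
$$R(\boldsymbol\Theta)\ge g(\alpha):=(1-1/b)E\mathcal L_h(\alpha S)+\mathcal L_h(-\alpha L)/b,$$
with equality at $\mathrm{diag}(0,\alpha\mathbf J_1)$. Since $g(\alpha)\ge c|\alpha|$ and $g(0)\le1+E|V|$, the function $g$ has a minimizer $\alpha^*$ with $|\alpha^*|\le C$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The quantity $E\{SI(S<x)\}=\Phi(x-1)-\varphi(x-1)$ is always at least $-0.1$, and it is at least $0.9$ for $x\ge3$. As $\mathrm{pr}(V\le0)=1/2$, the right derivative of $g$ at $1/3$ is at most $-0.4(1-1/b)+L/b<0$. Consequently,
$$\boldsymbol\Theta^*=\mathrm{diag}(0,\alpha^*\mathbf J_1),\qquad1/3\le\alpha^*\le C .$$
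Thus $\mathbf A^*$ has rank $r$, and (B2) follows from $L^l=b$.

For the curvature, put $\sigma=\|\mathbf A\|_F$ and $x=1-hV-aY-\langle\mathbf J_1,\mathbf A\rangle$. The risk of a regular observation is $E\{x\Phi(x/\sigma)+\sigma\varphi(x/\sigma)\}$. Its second derivative in a unit direction $\mathrm{diag}(\delta,\boldsymbol\Delta)$ is
$$E\Big[\frac{\varphi(x/\sigma)}\sigma\Big\{\Big(\delta Y+\langle\mathbf J_1,\boldsymbol\Delta\rangle+\frac{x\langle\mathbf A,\boldsymbol\Delta\rangle}{\sigma^2}\Big)^2+\|\boldsymbol\Delta\|_F^2-\frac{\langle\mathbf A,\boldsymbol\Delta\rangle^2}{\sigma^2}\Big\}\Big].$$
The integrand is nonnegative. Restrict it to $-v_0\le V\le0$, where the constant $v_0$ gives this event probability at least $1/4$. At $\boldsymbol\Theta^*$, the average over $Y$ of the expression in braces is
$$\delta^2+\langle\mathbf J_1,\boldsymbol\Delta\rangle^2(1-hV)^2/\alpha^{*2}+\|\boldsymbol\Delta\|_F^2-\langle\mathbf J_1,\boldsymbol\Delta\rangle^2\ge c,$$
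and $\varphi(x/\sigma)/\sigma\ge c$. Near $\boldsymbol\Theta^*$, the restricted integrand is Lipschitz in $\boldsymbol\Theta$ with a dimension-free constant. The lower bound therefore persists on a ball of fixed radius. The exceptional part of the risk is convex, so (i) follows.

**Step 3: the exceptional observations.** Let $\mathcal O$ be their index set, and let $s=|\mathcal O|$. This binomial variable has mean and median $r$, so $r\le s\le10r$ with probability at least $2/5$.

Given $\mathcal O$, and for fixed $i\in\mathcal O$, the variables $\langle\mathbf F_i,\mathbf F_j\rangle$ with $j\ne i$ are centered and uncorrelated, with variance $m^{-2}$. Since $r/m\to0$, Markov's inequality shows that, with probability at least $2/5-o(1)$,
$$r\le s\le10r,\qquad\sum_{i\ne j}\langle\mathbf F_i,\mathbf F_j\rangle^2\le1,\qquad\max_i\Big|\sum_{j\ne i}\langle\mathbf F_i,\mathbf F_j\rangle\Big|\le\frac12 .$$
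Condition on $\mathcal O$ and on exceptional observations with these properties. Let $\mathbf J_2=\sum_i\mathbf F_i/\|\sum_i\mathbf F_i\|_F$, which is orthogonal to $\mathbf J_1$. The Gram matrix of the $\mathbf F_i$ has norm at most $2$ and row sums in $[1/2,3/2]$, and $\mathbf J_2$ has rank at most $s$. Hence
$$\langle\mathbf F_i,\mathbf J_2\rangle\ge\frac1{3s^{1/2}},\qquad\|\mathbf J_2\|_*\le4r^{1/2},\qquad\sum_{i\in\mathcal O}\langle\mathbf F_i,\boldsymbol\Delta\rangle^2\le2\|\boldsymbol\Delta\|_F^2. \tag{C.2}$$

**Step 4: the regular observations.** Fix $c_1\in(0,1/8]$. We claim that, with conditional probability $1-o(1)$,
$$\Big|\frac1n\sum_{i\notin\mathcal O}g_i\langle\mathbf W_i,\mathbf J\rangle\Big|\le e_n:=C_3c_1\epsilon_n+o(\epsilon_n). \tag{C.3}$$
The bound is simultaneous over $\mathbf J\in\{\mathbf J_1,\mathbf J_2\}$, all $\|\mathbf H\|_F\le c_1\epsilon_n$, and all subgradients $g_i\in\partial\mathcal L_h(U_i^*+\langle\mathbf Z_i,\mathbf H\rangle)$. The constant $C_3$ does not depend on $c_1$. In this step, expectations refer to a regular observation.

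At $\mathbf H=\mathbf 0$ the summands have bounded variance. Their mean is zero for $\mathbf J_2$, by independence. For $\mathbf J_1$ it is $O(L/b)=O(\epsilon_n^2)$, by the optimality of $\alpha^*$. By (C.1), the average at $\mathbf H=\mathbf 0$ is $o_p(\epsilon_n)$.

Every subgradient of $\mathcal L_h$ at $u$ lies between $-\mathrm{pr}(u+hV\le1)$ and $-\mathrm{pr}(u+hV<1)$. Hence
$$|g_i-\mathcal L_h'(U_i^*)|\le\mathrm{pr}_V\{|U_i^*-1+hV|\le|\langle\mathbf Z_i,\mathbf H\rangle|\}.$$
It therefore suffices to bound, uniformly in $z\in\mathbb R$ and $\mathbf H$,
$$\frac1n\sum_{i\notin\mathcal O}|\langle\mathbf W_i,\mathbf J\rangle|\,I\{|U_i^*-z|\le|\langle\mathbf Z_i,\mathbf H\rangle|\}. \tag{C.4}$$

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) has the following consequence for $n'$ observations and a class with shatter coefficient $\mathbb S$. With probability at least $1-1/n$, the empirical frequency of every set in the class is at most twice its probability plus $4\log\{4n\,\mathbb S(2n')\}/n'$. Apply this with $n'=n-s$ to the sets
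$$\{|U^*-z|\le|\langle\mathbf Z,\mathbf H\rangle|,\ |\langle\mathbf W,\mathbf J\rangle|>y\}.$$
These are Boolean combinations of six half-spaces in dimension at most $d^2$, so $\log\mathbb S(2n')\le Cd^2\log n$. With probability $1-o(1)$, all regular observations satisfy $|\langle\mathbf W_i,\mathbf J\rangle|\le\log n$. Integrating over $y\in[0,\log n]$ bounds (C.4) by
$$2E\big[|\langle\mathbf W,\mathbf J\rangle|\,I\{|\alpha^*S-z|\le|\langle\mathbf Z,\mathbf H\rangle|\}\big]+Cd^2(\log n)^2/n. \tag{C.5}$$

Write $\langle\mathbf Z,\mathbf H\rangle=\langle\mathbf J_1,\boldsymbol\Delta\rangle S+\chi$. The pair $(\chi,\langle\mathbf G,\mathbf J_2\rangle)$ is independent of $S$, and $E\chi^2\le\|\mathbf H\|_F^2$. The event in (C.5) implies
$$|\alpha^*S-z|\le2|\chi|\qquad\text{or}\qquad|\alpha^*S-z|\le2\|\mathbf H\|_F|S| .$$
The first alternative confines $S$ to an interval of length at most $12|\chi|$. For $\|\mathbf H\|_F\le1/12$, the second confines $\log|S|$ to an interval of length at most $24\|\mathbf H\|_F$, apart from a null event.

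The function $(1+|t|)^2\varphi(t-1)$ is bounded. So, given the pair, the expectation of $1+|S|$ times the indicator is at most $C(|\chi|+\|\mathbf H\|_F)$. Finally, $|\langle\mathbf W,\mathbf J\rangle|\le(1+|S|)(1+|\langle\mathbf G,\mathbf J_2\rangle|)$. The Cauchy–Schwarz inequality now bounds the expectation in (C.5) by $C\|\mathbf H\|_F$. Together with (C.1), this proves (C.3).

**Step 5: the optimality conditions.** The events of Steps 3 and 4 do not involve $\lambda_0$ or $\lambda$, and together they have probability at least $1/3$. Suppose that they occur and that, for some tuning, a solution satisfies $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F\le c_1\epsilon_n$. Put $\widehat{\boldsymbol\Delta}=\widehat{\mathbf A}-\mathbf A^*$. There are subgradients $g_i\in[-1,0]$ of the losses and $\boldsymbol\Gamma\in\partial\|\widehat{\mathbf A}\|_*$ such that
$$\frac1n\sum_ig_i\mathbf W_i+2\lambda_0\widehat{\mathbf A}+\lambda\boldsymbol\Gamma=\mathbf 0. \tag{C.6}$$

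We first show that both penalties are small. Let $t=r-\mathrm{tr}(\mathbf P\boldsymbol\Gamma)\ge0$ and $\boldsymbol\Gamma'=\mathbf P+(\mathbf I-\mathbf P)\boldsymbol\Gamma(\mathbf I-\mathbf P)$. Since $\|\boldsymbol\Gamma'\|\le1$, we have $\langle\boldsymbol\Gamma-\boldsymbol\Gamma',\widehat{\mathbf A}\rangle\ge0$. Also,
$$\|\boldsymbol\Gamma-\boldsymbol\Gamma'\|_F^2\le\|\mathbf P(\boldsymbol\Gamma-\mathbf I)\|_F^2+\|(\boldsymbol\Gamma-\mathbf I)\mathbf P\|_F^2\le4t .$$
It follows that $\alpha^*t/r^{1/2}\le2t^{1/2}\|\widehat{\boldsymbol\Delta}\|_F$, and so $t\le36r\|\widehat{\boldsymbol\Delta}\|_F^2\le r/2$. Thus $\langle\boldsymbol\Gamma,\mathbf J_1\rangle\ge r^{1/2}/2$. We also have $\langle\widehat{\mathbf A},\mathbf J_1\rangle\ge1/4$.

Take the inner product of (C.6) with $\mathbf J_1$. Each exceptional observation contributes $-Lg_i/n\ge0$, so (C.3) yields
$$\lambda_0+\lambda r^{1/2}\le2e_n. \tag{C.7}$$

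Next, the fitted margin of an exceptional observation is
$$\widehat aY_i-L\langle\mathbf J_1,\widehat{\mathbf A}\rangle+T\langle\mathbf F_i,\widehat{\boldsymbol\Delta}\rangle .$$
It is below one unless $T\langle\mathbf F_i,\widehat{\boldsymbol\Delta}\rangle>L/4$. By (C.2), the number of indices with the latter property is at most
$$32c_1^2\epsilon_n^2T^2/L^2=32c_1^2r\le s/2 .$$
The remaining exceptional observations have $g_i\le-1/2$, by the symmetry of $V$. Using (C.2) again,
$$-\frac1n\sum_{i\in\mathcal O}g_i\langle\mathbf W_i,\mathbf J_2\rangle\ge\frac{Ts^{1/2}}{12n}\ge\frac{\epsilon_n}{12}.$$
Take the inner product of (C.6) with $\mathbf J_2$, and use (C.2), (C.3) and (C.7). This gives
$$\epsilon_n/12\le e_n+2\lambda_0\|\widehat{\boldsymbol\Delta}\|_F+4\lambda r^{1/2}\le9e_n=9C_3c_1\epsilon_n+o(\epsilon_n).$$
For $c_1<1/(108C_3)$ this is impossible. Hence every solution, for every tuning, satisfies $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F>c_1\epsilon_n$, which proves (ii). ∎
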